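# Fixed points and cycles of plug-in bandwidths for kernel estimators of the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract** The bandwidth recommended for a kernel estimator of a tail parameter $\tau$ depends on $\tau$, and is therefore computed from a pilot estimate. We ask what happens when each resulting estimate serves as the next pilot. We treat i.i.d. Pareto-type data with a polynomially decaying Karamata remainder, smooth non-increasing kernels $K$ on $[0,1]$, a polynomial range of bandwidths, and smooth rules $c(\tau)n^{-\gamma(\tau)}$ with $(c'(\tau),\gamma'(\tau))\ne(0,0)$. If $K(1)=0$, then with probability tending to one the iteration converges to a limit that does not depend on the pilot. If $K(1)>0$, as for the Hill estimator, there is no fixed point with a positive limiting probability, which we compute. If moreover $\gamma'(\tau)\neq0$, the number of fixed points is asymptotically geometric. Yet in this case the iterated number of order statistics, started from a non-random value, ends in a cycle whose length has exact order $\log n$ in probability. The proof rests on a result about a single random walk composed repeatedly with itself.

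**Keywords** Tail index · Hill estimator · Kernel-type estimators · Plug-in bandwidth · Iterated random walk · Random mappings

**AMS 2020 Subject Classification** 62G32 · 60G50

## 1 Introduction

Let $Y_{1:n}\le\dots\le Y_{n:n}$ be the order statistics of $n$ independent observations from a distribution function $F$. We assume that for some $\tau,c_0,\rho_0>0$ and all large $y$,

$$F^{-1}(1-1/y)=c_0\,y^{\tau}\exp\Big(\int_1^y\frac{b(t)}{t}\,dt\Big),\qquad b(y)=O(y^{-\rho_0}).\tag{F}$$

Csörgő et al. (1985) proposed to estimate $\tau$ by

$$\hat\tau_{n,h}=\frac{\sum_jK(\frac j{nh})Z_j}{\sum_jK(\frac j{nh})},\qquad Z_j=j\log\frac{Y_{n-j+1:n}\vee1}{Y_{n-j:n}\vee1}.$$

The uniform kernel on $[0,1]$ gives the estimator of Hill (1975), based on $\lfloor nh\rfloor$ log-spacings.

A bandwidth $h_n(\tau)$ that balances bias and variance generally involves $\tau$. One therefore takes a pilot $\tilde\tau$ and reports $\hat\tau_{n,h_n(\tilde\tau)}$. Dony and Mason (2010) justified this step by proving that $\hat\tau_{n,h}$ is consistent uniformly in $h$. The accuracy of data-driven choices has also been studied by Hall and Welsh (1985), Drees and Kaufmann (1998) and Boucheron and Thomas (2015), among others.

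Since the reported estimate is meant to improve on the pilot, it is natural to plug it in again, and to continue until nothing changes. This amounts to iterating the random map

$$\Psi_n(h)=h_n(\hat\tau_{n,h}).$$

A fixed point of $\Psi_n$ is a bandwidth that recommends itself, and it defines an estimator that needs no pilot. Uniform in bandwidth consistency keeps all the successive estimates close to $\tau$. It does not say whether a fixed point exists, or whether the iteration finds one. We shall answer both questions under the following conditions.

(K.i) $K$ vanishes outside $[0,1]$, is non-negative and non-increasing on $[0,1]$, and has integral 1.

(K.ii) $K$ is continuous on $[0,1]$ and continuously differentiable on $(0,1]$, and $uK'(u)$ has bounded variation on $(0,1]$.

(B) $h_n(t)=c(t)n^{-\gamma(t)}$, where $c>0$ and $0<\gamma<1$ are twice continuously differentiable on $(0,\infty)$, and $c'(\tau)$, $\gamma'(\tau)$ are not both zero.

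Fix $0<\alpha<\min\{\gamma(\tau),1-\gamma(\tau)\}$ and put $\mathcal H_n=[n^{\alpha-1},n^{-\alpha}]$. With probability tending to one, all the orbits considered below stay in $\mathcal H_n$ (see Lemma 2). Let $N_n$ be the number of fixed points of $\Psi_n$ in $\mathcal H_n$. The answers are governed by

$$\lambda_n=K(1)\,\frac{\tau h_n'(\tau)}{h_n(\tau)}=K(1)\,\tau\Big(\frac{c'(\tau)}{c(\tau)}-\gamma'(\tau)\log n\Big).$$

**Theorem 1** *Assume (F), (K.i), (K.ii), (B) and $K(1)=0$. There is an $\varepsilon>0$ such that, with probability tending to one, $\Psi_n$ has exactly one fixed point $h^*$ in $\mathcal H_n$, and its iterates satisfy*

$$\sup_{h\in\mathcal H_n}|\Psi_n^m(h)/h^*-1|\le n^{-m\varepsilon}\quad\text{for all }m\ge1.$$

**Theorem 2** *Assume (F), (K.i), (K.ii), (B) and $K(1)>0$. Then $N_n$ converges in distribution to a variable $N$ with $\mathbb EN=1$.*

*(a) If $\gamma'(\tau)=0$, so that $\lambda_n$ is a constant $\lambda\ne0$, then*

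$$\mathbb P(N=0)=\begin{cases}1/2,&\lambda\le-2,\\ |\lambda|^{-1}e^{1-2/|\lambda|},&-2\le\lambda\le-1,\\ |\lambda|/e,&-1\le\lambda<0,\\ 2(1-\lambda\vartheta)(\cosh\vartheta-1)/(\lambda^2\vartheta^3),&\lambda>0,\end{cases}$$

*where $\vartheta$ is the positive root of $e^{-(1+\lambda)\vartheta}=1-\lambda\vartheta$.*

*(b) If $\gamma'(\tau)\ne0$, or if $\gamma'(\tau)=0$ and $\lambda\le-2$, then $\mathbb P(N=r)=2^{-r-1}$ for $r\ge0$.*

Thus a fixed point exists with probability tending to one if and only if $K(1)=0$.

To describe the orbits when $K(1)>0$, we iterate the number of order statistics:

$$k_{m+1}=\lfloor n\Psi_n(k_m/n)\rfloor,\qquad m\ge0.\tag{1}$$

For the Hill estimator the rounding has no effect on the estimates. Let $D_n$ be the number of distinct terms of this sequence and $L_n$ its eventual period. Our main result shows that when $\gamma'(\tau)\neq 0$, the iteration misses the fixed points even if there are some.

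**Theorem 3** *Assume (F), (K.i), (K.ii), (B) and $K(1)>0$. Let $k_0=k_0(n)$ be non-random integers with $k_0/n\in\mathcal H_n$. If $\gamma'(\tau)\ne0$, then*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathbb P\{\delta\log n\le L_n\le D_n\le\delta^{-1}\log n\}=1.$$

*In particular, the probability that the sequence in Eq. 1 converges tends to zero. If $\gamma'(\tau)=0$, then $L_n=O_{\mathbb P}(1)$.*

Iterated and self-consistent bandwidths are familiar in curve estimation; see Gasser et al. (1991) and Sheather and Jones (1991). In extreme value statistics, Debbabi et al. (2016) iterate the threshold of a parametric hybrid model. Sandbichler and Hell (2026) iterate a plug-in rule for a different kernel estimator and leave its convergence open. We know of no earlier analysis of the fixed points or cycles of $\Psi_n$.

The map in Eq. 1 turns out to act like $\lambda_n$ times a random walk, on a window of about $\lambda_n^2$ integers. Compositions of *independent* walks and Brownian motions were studied by Turban (2004) and Curien and Konstantopoulos (2014). Here the same path is used at every step, which is what creates cycles. The period in Theorem 3 is the square root of the window size, as for a uniform random mapping (Harris 1960). Grebogi et al. (1988) used such birthday arguments heuristically for rounded chaotic maps. The difficulty in our case is that the values of the map are strongly dependent.

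Section 2 applies the theorems to common bandwidth rules. Section 3 contains the result on iterated random walks, and Section 4 the proofs of Theorems 1–3.

## 2 Application to common plug-in rules

Suppose, in addition to (F), that $1-F(x)=C_1x^{-1/\tau}\{1+C_2x^{-\beta}(1+o(1))\}$ with $C_2\neq0$, and put $\rho=\tau\beta$. Under regularity conditions, Csörgő et al. (1985) showed that the optimal bandwidth has order $n^{-1/(2\rho+1)}$. Their optimal kernel, rescaled to $[0,1]$, is

$$K_\rho(u)=(1+1/\rho)(1-u^\rho).$$

Each $K_\rho$ satisfies (K.i) and (K.ii) and vanishes at 1. If one of these kernels is held fixed, Theorem 1 applies to every rule satisfying (B). The Hill estimator behaves differently.

Consider first a rule with a fixed exponent. For $\rho=1$, Dony and Mason (2010, Section 2) arrive at $h_n(t)=Cn^{-1/3}t^{-2/3}$. Used with the Hill estimator, this rule has $\lambda=-2/3$. Hence, whatever $C$ and $\tau$ are, the probability that no bandwidth in $\mathcal H_n$ recommends itself tends to

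$$\frac{2}{3e}\approx0.245.$$

If instead the bias function is held fixed and $\tau$ enters through the variance $\tau^2/(nh)$, the rule is $Cn^{-1/3}t^{2/3}$ and the limit is about $0.209$.

Next suppose that $\beta$ is known, as for Student distributions, where $\beta=2$. Then $\gamma(t)=1/(2\beta t+1)$, and for the Hill estimator

$$\lambda_n\sim\frac{2\rho}{(2\rho+1)^2}\log n.$$

A fixed point exists with limiting probability $1/2$. Any fixed pilot value yields a non-random $k_0$, which is admissible in Theorem 3 if $\alpha$ is small. So the instruction "repeat until $k$ no longer changes" fails to terminate with probability tending to one.

These failures concern existence and termination. They do not affect first order accuracy, as the Remark in Section 4 shows. Note also that $\lambda_n$ grows slowly, and that Theorem 3 gives the order of the period but no limit law for it.

## 3 A cycle length result for an iterated random walk

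Let $E_1,E_2,\dots$ be independent standard exponential variables. Put $\Gamma_i=E_1+\dots+E_i$ and $S_i=\Gamma_i-i$, with $\Gamma_0=0$. Fix $a\ge1$. For real $d$ and $\lambda$, write $\Lambda=|\lambda|$, take an integer $2\le M\le a\Lambda^2$, and define

$$f(i)=\lfloor d+\lambda S_i\rfloor,\qquad i\in\mathcal W:=\{1,\dots,M-1\}.$$

Let $i_0\in\mathcal W$ be a measurable function of $(\Gamma_i)_{i\ge M}$. Put $i_{r+1}=f(i_r)$, stopping if the orbit leaves $\mathcal W$. On the event $\mathcal S$ that it never leaves, let $D$ be its number of distinct terms and $L$ its eventual period.

**Theorem 4** *For every $a\ge1$,*

$$\lim_{\delta\downarrow0}\limsup_{\Lambda\to\infty}\sup_{d,M,i_0}\mathbb P\big(\mathcal S\cap\{L<\delta\Lambda\text{ or }D>\Lambda/\delta\}\big)=0.$$

Throughout this section $\Lambda$ is large, constants $C$ depend only on $a$, and all bounds are uniform in $d,M,i_0$. The density $p_i$ of $S_i$ satisfies

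$$\sup p_i\le i^{-1/2}\quad(i\ge1),\qquad|p_i(x+y)-p_i(x)|\le C|y|^{1/2}i^{-3/4}\quad(i\ge2).\tag{2}$$

The first bound follows from Stirling's formula. The second combines it with the Lipschitz constant $C/i$, obtained by Fourier inversion for $i\ge3$ and directly for $i=2$.

We also need a standard estimate of Khasminskii and John–Nirenberg type.

**Lemma 1** *Let $\chi$ be measurable with $|\chi|\le1$, and put $\chi_i=\chi(x+S_{i-1},x+S_i)$ and $X_m=\chi_1+\dots+\chi_m$. Suppose that $\sum_{i\le w}\mathbb E|\chi_i|\le b_1$ and $|\mathbb EX_m|\le b_2$ for all $x$ and all $m\le w$. If $v\ge1$ and $v^2\ge b_1(1+2b_2)$, then*

$$\mathbb P\Big(\max_{m\le w}|X_m|\ge9lv\Big)\le15^{-l},\qquad l=1,2,\dots$$

*Proof* Expanding the square and using the Markov property gives $\mathbb EX_m^2\le v^2$. After the first time that $|X_m|\ge8v$, the remaining sum is below $4v$ in absolute value with conditional probability at least $15/16$. Since $\mathbb P(|X_w|\ge4v)\le1/16$, that time occurs by step $w$ with probability at most $1/15$. When it occurs, $|X_m|<9v$. Restart the sum there and repeat. □

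We now reveal the points $\Gamma_i$ up to a small error, which turns the orbit into a Markov chain. Put $\eta=1/\lfloor\Lambda^{1/8}\rfloor$ and call the intervals $[l\eta,(l+1)\eta)$, $l\in\mathbb Z$, *cells*. Integer translates of cells are cells. Let $\mathcal C$ be the $\sigma$-field generated by $(\Gamma_i)_{i\ge M}$ and by the cells containing $\Gamma_1,\dots,\Gamma_{M-1}$. For $i,j\in\mathcal W$, write $i\sim j$ if $\Gamma_i$ and $\Gamma_j$ lie in the same cell. Call $i$ *crowded* if $i\sim j$ for some $j\ne i$.

Let $\mathcal G_0\in\mathcal C$ be the event that $\Gamma_{M-1}$ and $\Gamma_M$ lie in different cells and that every equivalence class has at most 17 elements. Its complement has probability at most $\eta+M\eta^{17}=o(1)$. Given $\mathcal C$, on $\mathcal G_0$, the points $\Gamma_1,\dots,\Gamma_{M-1}$ are obtained by ordering independent uniform points in their cells.

Define $P(i,j)=\mathbb P(f(i)=j\mid\mathcal C)$ for $i\in\mathcal W$, and $P(i,j)=0$ otherwise. The interval $B_j=\{x:\lfloor d+\lambda x\rfloor=j\}$ has length $1/\Lambda$. For $i\geq1$, let $Q(i,j)$ be the proportion of the cell of $S_i$ that lies in $B_j$. On $\mathcal G_0$, for $i\in\mathcal W$,

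$$P(i,j)\le17\,Q(i,j),\qquad P(i,j)=Q(i,j)\text{ if }i\text{ is not crowded}.\tag{3}$$

Let $\zeta\le\infty$ be the first time that the orbit reaches an index equivalent to an earlier one. Given $\mathcal C$, let $(\xi_r)$ be the killed Markov chain with kernel $P$ and $\xi_0=i_0$. Distinct cells are conditionally independent, so *the orbit and the chain have the same conditional law up to and including this time*.

Theorem 4 will follow from two propositions. The first says that the chain spreads out quickly. Put $\pi_m=\max_{i,j}P^m(i,j)$, which is non-increasing in $m$.

**Proposition 1** *For every $\varepsilon_0>0$ there is a constant $C_*=C_*(a,\varepsilon_0)\ge1$ with the following property. For all large $\Lambda$ there is an event $\mathcal G\in\mathcal C$, with $\mathcal G\subset\mathcal G_0$ and $\mathbb P(\mathcal G)\ge1-\varepsilon_0$, on which*

$$\pi_1\le C_*\Lambda^{-7/8},\qquad\pi_2\le C_*\Lambda^{-37/32},\qquad\pi_m\le C_*\Lambda^{-2}\quad(m\ge\log\Lambda).$$

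*Proof* Put $s_1=\Lambda^{-9/8}$, $s_{m+1}=s_m^{3/4}$ and $w_m=\lceil s_m\Lambda^2\rceil$. An *$m$-block* is a set $\{lw_m+1,\dots,(l+1)w_m\}$, $l\in\mathbb Z$. For $g\ge0$ on $\mathbb Z$, consider the upper Riemann sum

$$\|g\|_{(m)}=w_m\sum_{m\text{-blocks }I}\max_Ig.$$

It is monotone, positively homogeneous and subadditive in $g$. For an $m$-block $I$, let $g_I=w_m^{-1}\sum_{i\in I}P(i,\cdot)$. We claim that on $\mathcal G_0$, outside an event of probability at most $Cs_m^2$,

$$\|g_I\|_{(m+1)}\le1+Cs_m^{3/100}.\tag{4}$$

To prove this, write $s=s_m$, $w=w_m$ and $z=s^{-1/100}$, and note that $w\ge\eta^{-6}$. We may assume that $I=\{k+1,\dots,k+w\}$ meets $\mathcal W$, and we condition on $S_k=x$. Doob's inequality with a high moment shows that, except with probability $Cs^2$,

$$\max_{i\in I}|S_i-x|\le z\sqrt w.\tag{5}$$

Next we prove a discrete form of the Hölder continuity of local time (Trotter 1958). For a cell $\Delta$, put

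$$\ell(\Delta)=\frac{\#\{i\in I:S_i\in\Delta\}}{\eta\sqrt w}.$$

Take two cells $\Delta$ and $\Delta+y$ with $y\geq\eta$, and apply Lemma 1 to the difference of their indicators. By Eq. 2 we may take $b_1=4\eta\sqrt w$ and $b_2=\eta+C\eta y^{1/2}w^{1/4}$. Since $\eta y^{1/2}w^{1/4}\ge1$, we obtain for every $p\geq1$

$$\|\ell(\Delta+y)-\ell(\Delta)\|_{L^p}\le C_p(y/\sqrt w)^{1/4}.$$

Interpolate $\ell$ linearly and apply Kolmogorov's continuity theorem on $[x-2z\sqrt w,x+2z\sqrt w]$, rescaled to unit length. The Hölder seminorm of order $1/5$ then has $L^p$ norm at most $C_pz^{1/4}$ for large $p$. By Markov's inequality, except with probability $Cs^2$,

$$|\ell(\Delta+y)-\ell(\Delta)|\le z(y/\sqrt w)^{1/5}.\tag{6}$$

Under Eq. 5 this holds for all pairs of cells, because $\ell$ vanishes near and beyond the ends of the interval.

To control crowded indices, let $\nu(\Delta)=\#\{i\in I:S_{i-1}\in\Delta,\ E_i\le\eta\}$. Lemma 1 applies with $b_1=b_2=\eta+2\eta^2\sqrt w$ and $v=C\eta^2\sqrt w$. Hence $\nu(\Delta)\le\eta^{3/2}\sqrt w$ for all cells meeting the same interval, except with probability

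$$Cz\sqrt w\,\eta^{-1}\exp(-\eta^{-1/2}/C)\le Cs^2.$$

The number of crowded $i\in I$ with $S_i\in\Delta$ is then at most $\nu(\Delta)+\nu(\Delta+1)+1\le3\eta^{3/2}\sqrt w$.

Let $q=w^{-1}\sum_{i\in I}Q(i,\cdot)$, a probability vector. The number $\Lambda\sqrt w\,q(j)$ is a weighted average of $\ell$ over the cells meeting $B_j$. By Eq. 3,

$$g_I(j)\le q(j)+\frac{C\eta^{1/2}}{\Lambda\sqrt w},\qquad\text{where }\eta^{1/2}\le Cs^{1/18}.$$

As $j$ runs over an $(m+1)$-block, the cells involved lie within $w_{m+1}/\Lambda+2\eta\le Cs^{1/4}\sqrt w$ of each other. By Eq. 6, the maximum of $g_I$ on that block exceeds the average of $q$ there by at most $Czs^{1/20}/(\Lambda\sqrt w)$. By Eq. 5, the $(m+1)$-blocks meeting the support of $g_I$ have total length at most $Cz\Lambda\sqrt w$. Therefore $\|g_I\|_{(m+1)}\le1+Cz^2s^{1/20}$, which is Eq. 4.

At most $C/s_m$ of the $m$-blocks meet $\mathcal W$. So Eq. 4 holds for all of them except with probability $Cs_m$, and then for every $g\ge0$,

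$$\|gP\|_{(m+1)}\le\sum_Iw_m(\max_Ig)\|g_I\|_{(m+1)}\le(1+Cs_m^{3/100})\|g\|_{(m)}.$$

Fix $0<s_*\le1/2$ and let $m_*=O(\log\log\Lambda)$ be the first index with $s_m>s_*$. Read backwards, the earlier $s_m$ are bounded by $s_*,s_*^{4/3},s_*^{16/9},\dots$. Thus the exceptional probabilities for $m<m_*$ sum to less than $\varepsilon_0/2$ if $s_*$ is small, and $\prod_{m<m_*}(1+Cs_m^{3/100})\le C$.

Finally, $P(i,\cdot)$ is bounded by $17/(\Lambda\eta)$ and is supported on at most $\Lambda\eta+2$ consecutive integers, so $\|P(i,\cdot)\|_{(1)}\le C$. It follows that $\pi_m\le C/w_m$ for $m\le m_*$. Since $w_1\geq\Lambda^{7/8}$, $w_2\ge\Lambda^{37/32}$ and $w_{m_*}\ge s_*\Lambda^2$, the stated bounds follow. Let $\mathcal G$ be the part of $\mathcal G_0$ on which they hold. □

For fixed $t>0$ and any $\mathcal C$-measurable set $\mathcal B\subset\mathcal W$, Proposition 1 gives, on $\mathcal G$,

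$$\sum_{2\le m\le t\Lambda}\pi_m\le\frac{C_*t+o(1)}{\Lambda},\tag{7}$$

$$\sum_{0\le r\le t\Lambda}\mathbb P(\xi_r\in\mathcal B\mid\mathcal C)\le1+\log\Lambda+\frac{C_*t|\mathcal B|}{\Lambda}.\tag{8}$$

**Proposition 2** *For fixed $t\ge4$, we have $\mathbb P(\mathcal G\cap\mathcal S\cap\{\zeta>t\Lambda\})\le CC_*t^{-1/2}+o(1)$.*

*Proof* Put $\theta=t^{-1/2}$ and call $i$ *regular* if $E_i,E_{i+1}\in[\theta,1/\theta]$. Since $\mathcal C$ determines every $E_i$ to within $2\eta$, the irregular indices lie in a $\mathcal C$-measurable set $\mathcal B$ with $\mathbb E|\mathcal B|\le C\theta\Lambda^2$.

Let $U_r$ be the event that $i_0,\dots,i_r$ are distinct elements of $\mathcal W$. Define two subevents of $U_r$:

- $O_r$: the index $i_r$ is regular, and $i_{r+1}$ is within $\theta\Lambda/2$ of $\{i_0,\dots,i_r\}$;
- $O_r'$: the index $i_{r+1}$ belongs to $\{i_0,\dots,i_r\}$.

Fix $i\in\mathcal W$. The event $U_r\cap\{i_r=i\}$, and the values $i_0,\dots,i_r$ on it, are determined by $(\Gamma_k)_{k\ne i}$. Given these variables, $\Gamma_i$ is uniform on $(\Gamma_{i-1},\Gamma_{i+1})$. If $O_r$ has positive conditional probability, this interval has length at most $2/\theta$ and contains $i+B_j$ for some $j\in\{i_0,\dots,i_r\}$. Then $O_r'$ has conditional probability at least $\theta/(2\Lambda)$.

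Summing over $i$ gives $\mathbb P(O_r)\le(2\Lambda/\theta)\mathbb P(O_r')$. The events $O_r'$ are disjoint, so $\sum_r\mathbb P(O_r)\le2\Lambda/\theta$.

On $\mathcal S\cap\{\zeta>t\Lambda\}$, for each $0\le r\le t\Lambda$, either $O_r$ occurs, or $i_r\in\mathcal B$, or $i_{r+1}$ is farther than $\theta\Lambda/2$ from all its predecessors. The last alternative occurs at most $1+2M/(\theta\Lambda)$ times. Taking expectations and using Eq. 8,

$$t\Lambda\,\mathbb P(\mathcal G\cap\mathcal S\cap\{\zeta>t\Lambda\})\le C\Lambda/\theta+1+\log\Lambda+CC_*t\theta\Lambda.$$

Dividing by $t\Lambda$ proves the claim. □

*Proof of Theorem 4* Fix $t\ge4$ and put $\Theta=\sum_{i\in\mathcal W}\sum_{|j-i|\le16}P(i,j)$. By Eq. 2,

$$\mathbb E\Theta\le\sum_{i<M}\frac{33}{\Lambda\sqrt i}\le C.$$

Given $\mathcal C$, on $\mathcal G$, the probability that $\xi_{r+1}\sim\xi_r$ for some $r\le t\Lambda$ is at most $33\pi_1+\Theta\sum_{1\le r\le t\Lambda}\pi_r$. The expectation of this bound over $\mathcal G$ tends to zero.

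The expected number of crowded indices is at most $2\eta M$. By Eqs. 7 and 8, the probability that $\mathcal G$ occurs and $\xi_{r+m}\sim\xi_r$ for some crowded $\xi_r$, with $m\ge2$ and $r+m\le t\Lambda$, is at most

$$(1+\log\Lambda+2aC_*t\eta\Lambda)\cdot\frac{17(C_*t+o(1))}{\Lambda}=o(1).$$

So on $\mathcal G\cap\{\zeta\le t\Lambda\}$, apart from probability $o(1)$, the orbit repeats an earlier index exactly at time $\zeta$, with $D=\zeta$ and $L\ge2$. By Eq. 7, the probability that $\mathcal G$ occurs and $\xi_{r+m}=\xi_r$ for some $r\le t\Lambda$ and $2\le m\le\delta\Lambda$ is at most $C_*t\delta+o(1)$. Together with Proposition 2, this gives

$$\mathbb P(\mathcal S\cap\{L<\delta\Lambda\text{ or }D>t\Lambda\})\le\varepsilon_0+CC_*t^{-1/2}+C_*t\delta+o(1).$$

Take $t=\delta^{-1/2}$, and let $\Lambda\to\infty$, $\delta\downarrow0$ and $\varepsilon_0\downarrow0$ in this order. □

## 4 Proofs of Theorems 1–3

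Constants may now depend on $F,K,c,\gamma$ and $\alpha$. Write $\lambda=\lambda_n$, $\Lambda=|\lambda|$, $\psi=nh_n$ and $\kappa=\psi(\tau)$. On the scale $x=nh$, the estimator and the plug-in map become

$$T(x)=\hat\tau_{n,x/n},\qquad A(x)=\psi(T(x)),\qquad x\in\mathcal I:=[n^\alpha,n^{1-\alpha}].$$

Define $\varepsilon$ by $3\varepsilon=\alpha\min(1/3,\rho_0)$, and let $R=\{x:|x-\kappa|\le\kappa n^{-2\varepsilon}\}$. For large $n$ we have $R\subset\mathcal I$.

If $m=o(n)$, the vector of the $m$ smallest of $n$ independent uniform variables, multiplied by $n$, has total variation distance $o(1)$ from $(\Gamma_1,\dots,\Gamma_m)$; see Reiss (1989, Chapter 5). We may therefore assume, for $j\le n^{1-\alpha}$, that

$$Z_j=j\{\varphi(\Gamma_j)-\varphi(\Gamma_{j+1})\},\qquad-v\varphi'(v)=\tau+O(n^{-3\varepsilon})\quad\text{a.e.}$$

Here $\varphi(v)=\log F^{-1}(1-v/n)$ for $v\le2n^{1-\alpha}$, and $\varphi$ is continued with derivative $-\tau/v$. Consequently $Z_j=(\tau+O(n^{-3\varepsilon}))\omega_j$, where the $\omega_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponential variables.

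Let $\Omega_n$ be the event that for all $k\le n$,

$$E_k\le2\log n\quad\text{and}\quad|S_k|+\Big|\sum_{j\le k}(\omega_j-1)\Big|\le(k\vee n^\alpha)^{2/3}.$$

A union bound and the law of the iterated logarithm give $\mathbb P(\Omega_n)\to1$.

**Lemma 2** *On $\Omega_n$, for large $n$,*

$$\sup_{\mathcal I}|T-\tau|\le Cn^{-3\varepsilon},\qquad\sup_{\mathcal I}|A-\kappa|\le C\kappa n^{-3\varepsilon}\log n,\tag{9}$$

*so that $A$ and $\lfloor A\rfloor$ map $\mathcal I$ into $R$. On $R$ the map $A$ is right-continuous, it satisfies $|A'|\le n^{-\varepsilon}$ off the integers, and at integers $k$,*

$$|A(k)-A(k-)-\lambda(E_{k+1}-1)|\le K(1)n^{-\varepsilon}.\tag{10}$$

*Proof* For $x\in\mathcal I$ we have $\max_{k\le x}|\sum_{j\le k}(Z_j-\tau)|\le Cxn^{-3\varepsilon}$. Summation by parts gives

$$\sum_{j\le x}G(j/x)(Z_j-\tau)=O(xn^{-3\varepsilon})$$

for any fixed $G$ of bounded variation. Also $\Sigma(x):=\sum_{j\le x}K(j/x)=x+O(1)$. Taking $G=K$ proves the first bound in Eq. 9. For $|t-\tau|\le Cn^{-3\varepsilon}$, condition (B) gives $|\psi''(t)|\le C\kappa\log^2n$, and hence

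$$\psi'(t)=\psi'(\tau)(1+O(n^{-2\varepsilon})),\qquad \kappa/C\le|\psi'(\tau)|\le C\kappa\log n.\tag{11}$$

This proves the second bound. Off the integers, with $G(u)=-uK'(u)$,

$$T'(x)=\frac{\sum_{j\le x}G(j/x)(Z_j-T(x))}{x\Sigma(x)}=O(n^{-3\varepsilon}/x).$$

At an integer $k\in R$ we have $Z_k=\tau E_{k+1}+O(n^{-3\varepsilon}\log n)$, so that

$$T(k)-T(k-)=\frac{K(1)(Z_k-T(k-))}{\Sigma(k)}=\frac{K(1)\tau}{\kappa}\big\{E_{k+1}-1+O(n^{-2\varepsilon}\log n)\big\}.$$

The remaining assertions follow from Eq. 11. □

*Proof of Theorem 1* If $K(1)=0$, then on $\Omega_n$ the map $A$ has no jumps on $R$. It is therefore a contraction of $R$ with constant $n^{-\varepsilon}$. Since $A(\mathcal I)\subset R$ and $R$ has length $2\kappa n^{-2\varepsilon}$, Banach's fixed point theorem completes the proof. □

*Remark* Suppose that the rule does not oversmooth, in the sense that $\sqrt\kappa(\kappa/n)^{\rho_0}=O(1)$. Put $V(s)=\sum_{j\le s}(Z_j-\tau)$. Then

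$$T(x)-\tau=\Sigma(x)^{-1}\int V(xu)\,\mu(du),$$

where $\mu[u,1]=K(u)$. By Donsker's theorem and (F), the process $\kappa^{-1/2}V(\kappa\,\cdot)$ is bounded in probability and asymptotically equicontinuous on $[0,2]$. Hence $\sqrt\kappa\sup_R|T-T(\kappa)|\to0$ in probability. Whatever the value of $K(1)$, all estimates after the first plug-in step are thus first order equivalent to $\hat\tau_{n,h_n(\tau)}$.

From now on $K(1)>0$, so $\Lambda$ is either a positive constant or of exact order $\log n$. Since $K(1)\le1$, Lemma 2 gives, for an integer $k\in R$ and a real $x\ge k$ in $R$,

$$|A(x)-A(k)-\lambda(S_{\lfloor x\rfloor+1}-S_{k+1})|\le2n^{-\varepsilon}(x-k).\tag{12}$$

For an integer $H\ge1$, let $\sigma(H)$ be the first integer $k\in R$ with $A(k)-k\le H$, or the last integer of $R$ if there is none. It is a stopping time for the filtration $(\mathcal F_k)$, where $\mathcal F_k$ is generated by $\Gamma_1,\dots,\Gamma_{k+1}$.

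**Lemma 3** *Let $H\le\log^5n$ be a non-random positive integer, $\sigma=\sigma(H)$ and $W=[\sigma,\sigma+2H]$. With probability at least $1-C\Lambda^2/H-o(1)$, we have $W\subset R$ and $|A-\sigma-H|\le H/10$ on $W$, and every orbit of $A$ or $\lfloor A\rfloor$ that starts in $\mathcal I$ lies in $W$ from step $C\log n$ on.*

*Proof* We may assume that $H/\Lambda^2$, and hence $H$, exceeds a large constant. Put $H_j=2^jH$, and let $J=O(\log n)$ be the first index with $H_J\ge\kappa n^{-5\varepsilon/2}$. For $0\le j\le J$, set

$$\sigma_j=\sigma(H_j),\qquad m_j=\sigma_j+H_j,\qquad W_j=[\sigma_j,\sigma_j+2H_j],$$

and let $W_{J+1}=\mathcal I$. By the strong Markov property and Kolmogorov's inequality, except with probability $\sum_jC\Lambda^2/H_j\le C\Lambda^2/H$,

$$\Lambda\max_{i\le2H_j}|S_{\sigma_j+1+i}-S_{\sigma_j+1}|\le H_j/100,\qquad0\le j\le J.\tag{13}$$

Assuming Eq. 13 and $\Omega_n$, we show by downward induction that

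$$W_j\subset W_{j+1}\cap R,\qquad|A-m_j|\le H_j/10\ \text{ on }W_{j+1}.\tag{14}$$

For $j=J$, Eq. 9 gives $A=\kappa+o(H_J)$ on $\mathcal I$. Hence $m_J=\kappa+o(H_J)$, and Eq. 14 follows.

Suppose that Eq. 14 holds for some $j\ge1$. Since $\sigma_{j-1}\ge\sigma_j$, it implies

$$m_j-0.6H_j\le\sigma_{j-1}\le m_j-0.4H_j+1.$$

So $W_j$ contains $W_{j-1}$ and the point $\sigma_{j-1}-1$. By Eqs. 12 and 13, the oscillation of $A$ on $W_j$ is at most $H_j/45$. By definition, $A(\sigma_{j-1})\le m_{j-1}$ and $A(\sigma_{j-1}-1)>m_{j-1}-1$. Thus $|A-m_{j-1}|\le H_j/45+1\le H_{j-1}/10$ on $W_j$, which completes the induction.

By Eq. 14, both $A$ and $\lfloor A\rfloor$ map $W_{j+1}$ into $W_j$ for every $j\le J$. The lemma follows. □

We can now connect $A$ with Section 3. With $\sigma$ as in Lemma 3, put

$$\Gamma_i'=\Gamma_{\sigma+1+i}-\Gamma_{\sigma+1},\quad S_i'=\Gamma_i'-i,\quad d=A(\sigma)-\sigma,\quad f(i)=\lfloor d+\lambda S_i'\rfloor.$$

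The sequence $(\Gamma_i')$ is a copy of $(\Gamma_i)$, independent of $\mathcal F_\sigma$. Given $\mathcal F_\sigma$, each $d+\lambda S_i'$ with $i\geq1$ has a unimodal density bounded by $1/\Lambda$. So the probability that one of them, with $i<2H$, is within $5Hn^{-\varepsilon}$ of an integer is $O(H^2n^{-\varepsilon})=o(1)$. Outside this event, and on the events of Lemmas 2 and 3, Eq. 12 shows that for $1\le i<2H$,

$$A\text{ maps }[\sigma+i,\sigma+i+1)\text{ into a compact subset of }(\sigma+f(i),\sigma+f(i)+1).\tag{15}$$

*Proof of Theorem 2* Take $H=\lfloor\log^4n\rfloor$, so that $\Lambda^2/H\to0$. The map $A$ is a contraction on each interval in Eq. 15. It has one fixed point there if $f(i)=i$, and none otherwise. By Lemma 3, with probability tending to one, $N_n$ is therefore the number of visits to $(0,1]$, at times $1\le i<2H$, of the walk

$$X_i=1-d+i-\lambda S_i'.$$

Its steps are distributed as $1+\lambda-\lambda E_1$ and have mean 1. We condition on $\mathcal F_\sigma$, and may assume that $0.9H\le d\le1.1H$.

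From any starting point in $[-1.1H,1]$, a visit at a time $i\ge2H$ requires $\Lambda|S_i'|\ge i/3$. By Bernstein's inequality, the expected number of such visits is at most $\sum_{i\ge2H}2e^{-i/(C\Lambda^2)}=o(1)$. We may thus replace $N_n$ by the total number $N'$ of visits. By the Markov property,

$$\mathbb E_x\binom{N'}r=\mathcal U^r1(x),\qquad\mathcal Ug(x)=\int_0^1u(y-x)g(y)\,dy,$$

where $u$ is the sum over $i\ge1$ of the densities of $X_i-X_0$.

*The case $\gamma'(\tau)\neq0$.* The local limit theorem gives

$$\sup_z\big|p_i(z)-(2\pi i)^{-1/2}e^{-z^2/(2i)}\big|\le C/i$$

(Feller 1971, Section XVI.2). Replacing the terms $i<2H$ of $u$ by normal densities therefore costs $O(\Lambda^{-1}\log H)=o(1)$. The normal terms with $i\ge2H$ are negligible, as above. Moreover,

$$\int_0^\infty\frac{e^{-(s-z)^2/(2\Lambda^2s)}}{\Lambda\sqrt{2\pi s}}\,ds=e^{(z-|z|)/\Lambda^2}\to1\quad\text{uniformly in }z\ge-1.$$

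The integrand is unimodal and at most $1/(\Lambda\sqrt s)$, so its sum over the positive integers differs from the integral by $O(1/\Lambda)$. Thus $\mathcal U1\to1$ uniformly on $[-1.1H,1]$, and all binomial moments of $N'$ tend to 1. These are the binomial moments of the law $2^{-r-1}$, and they determine it.

*The case $\gamma'(\tau)=0$.* Now the step law is fixed, $\mathcal U1$ is bounded, and $\mathcal U$ maps bounded functions to continuous ones. The renewal theorem on the line (Feller 1971, Section XI.9) gives $\mathcal Ug(x)\to\int_0^1g$ as $x\to-\infty$, for continuous $g$. The binomial moments of $N'$ thus converge to limits bounded by $C^r$. Hence $N_n\to N$ in distribution, where

$$\mathbb E\binom Nr=\int_{[0,1]^r}\prod_{k=2}^ru(x_k-x_{k-1})\,dx_1\cdots dx_r.\tag{16}$$

In particular $\mathbb EN=1$. It remains to compute $\mathbb P(N=0)$.

If $-1\le\lambda<0$, the steps are positive, and the walk misses $(0,1]$ exactly when its overshoot of 0 exceeds 1. The limiting overshoot law gives

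$$\mathbb P(N=0)=\int_1^\infty\mathbb P(1-\Lambda+\Lambda E_1>y)\,dy=\Lambda/e.$$

If $-2\le\lambda<-1$, lack of memory shows that the overshoot of 0 is exponential with mean $\Lambda$. It exceeds 1 with probability $e^{-1/\Lambda}$, and the excess again has this exponential law. All steps exceed $-1$, so the walk then misses $(0,1]$ exactly when it stays above 1. With $t=1-1/\Lambda$, the probability of staying above 1 is

$$\mathbb P\{\Gamma_i>t(i-1)\ \forall i\ge1\}=e^t\,\mathbb P\{\Gamma_i>ti\ \forall i\ge1\}=e^t(1-t).$$

The first equality is lack of memory, and the second is the ballot theorem for the Poisson process (Takács 1967). Hence $\mathbb P(N=0)=\Lambda^{-1}e^{1-2/\Lambda}$.

If $\lambda\le-2$ or $\lambda>0$, put $t=1+1/\lambda$ and let $s\in(0,1)$ solve $se^{-s}=te^{-t}$. For $|y|<1$ the number $x=1-y/(1+\lambda)$ is positive, and Lagrange's expansion gives

$$u(y)=\frac{e^{-tx}}{\Lambda}\sum_{j\ge0}\frac{(j+x)^j}{j!}(se^{-s})^j=\frac{e^{(s-t)x}}{\Lambda(1-s)}.$$

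For $\lambda\le-2$ we have $s=t$, so $u=1$ on $(-1,1)$. By Eq. 16, $N$ has the law $2^{-r-1}$.

For $\lambda>0$, the number $\vartheta=(t-s)/(1+\lambda)>0$ satisfies $e^{-(1+\lambda)\vartheta}=s/t=1-\lambda\vartheta$. Then $u(y)=u_0e^{\vartheta y}$, where $u_0=(1-\lambda\vartheta)/(\lambda(1-s))$. For $r\ge2$ the integral in Eq. 16 equals $vu_0^{r-1}$, where $v=2(\cosh\vartheta-1)/\vartheta^2$. Therefore

$$\mathbb Ez^N=z+\frac{vu_0(1-z)^2}{1+u_0(1-z)}$$

near $z=1$, and by analyticity on $[0,1]$. Since $u_0/(1+u_0)=(1-\lambda\vartheta)/(\lambda^2\vartheta)$, setting $z=0$ finishes the proof. □

*Proof of Theorem 3* If $\gamma'(\tau)=0$, Lemma 3 with a large constant $H$ shows that $L_n=O_{\mathbb P}(1)$.

Now let $\gamma'(\tau)\ne0$. Fix a large $a$ and take $H=\lfloor a\Lambda^2/2\rfloor$, $M=2H$ and $\mathcal W=\{1,\dots,M-1\}$. By Lemma 3 and Eq. 15, with probability at least $1-C/a-o(1)$ the sequence $(k_m-\sigma)$ enters $\mathcal W$ within $C\log n$ steps, stays there, and from then on follows $f$. To apply Theorem 4, we must remove the dependence of the entry point on $\Gamma_1',\dots,\Gamma_{M-1}'$.

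For integers $k\in\mathcal I$ outside $\sigma+\mathcal W$, define $\tilde T(k)$ and $\tilde A(k)$ by replacing $\Gamma_{\sigma+2},\dots,\Gamma_{\sigma+M}$ with $\Gamma_{\sigma+1}$. Nothing changes if $k\le\sigma$. For $k\ge\sigma+M$ we use the identity

$$\Sigma(k)T(k)=\sum_{j\le k}\Big\{jK\Big(\frac jk\Big)-(j-1)K\Big(\frac{j-1}k\Big)\Big\}\varphi(\Gamma_j)-kK(1)\varphi(\Gamma_{k+1}).\tag{17}$$

The coefficients in braces are bounded, because $uK(u)$ is Lipschitz on $[0,1]$. On $\Omega_n$, each replaced value $\varphi(\Gamma_j)$ changes by at most $CM\log n/\kappa$. So for large $n$, by Eq. 11,

$$|T(k)-\tilde T(k)|\le\frac{CM^2\log n}{k\kappa},\qquad|A(k)-\tilde A(k)|\le\frac{\log^7n}k.$$

Fix a non-random integer $k\ge\kappa/2$ in $\mathcal I$, and condition on $\Gamma_1,\dots,\Gamma_k$ with $k/2\le\Gamma_k\le2k$. Consider the values of $E_{k+1}\le2\log n$ for which $T(k)$ obeys the first bound in Eq. 9. By Eqs. 17 and 11 they form an interval, on which $A(k)$ is monotone with derivative of exact order $\kappa\log n/k$. On this interval $A(k)$ comes within distance 1 of at most $C\log^2n$ integers. Hence

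$$\mathbb P\big(\Omega_n\cap\{\operatorname{dist}(A(k),\mathbb Z)\le k^{-1}\log^7n\}\big)\le C\kappa^{-1}\log^8n.$$

On $\Omega_n$ the orbit lies in the non-random set $R\cup\{k_0\}$, which contains $O(\kappa n^{-2\varepsilon})$ integers. Any $k<\kappa/2$ is smaller than $\sigma$. A union bound therefore shows that, apart from probability $o(1)$, we have $\lfloor A(k)\rfloor=\lfloor\tilde A(k)\rfloor$ for all integers of this set outside $\sigma+\mathcal W$.

Let $\sigma+i_0$ be the point at which the orbit of $k_0$ under $\lfloor\tilde A\rfloor$ first enters $\sigma+\mathcal W$, with $i_0=1$ if there is none. Given $\mathcal F_\sigma$, the index $i_0$ is a function of $(\Gamma_i')_{i\ge M}$. Let $L$ and $D$ refer to its orbit under $f$. We have shown that, with probability at least $1-C/a-o(1)$, this orbit stays in $\mathcal W$ and

$$L_n=L,\qquad D_n\le D+C\log n.$$

Apply Theorem 4 conditionally on $\mathcal F_\sigma$, and recall that $\Lambda/\log n$ tends to a positive constant. Letting $n\to\infty$, then $\delta\downarrow0$, and finally $a\to\infty$ proves Theorem 3. □
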